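# Variant Specific Vaccine Effects under Repeated Exposure and Interference: Sharp Bounds and Identification by a Resistant Variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variant-specific efficacies are often read as forecasts of what a vaccine would achieve if it matched every circulating variant, or if an escape variant took over. This reading can fail, because a person protected from one variant remains available to the others. We study it in randomized trials with any number of unmeasured exposures and with transmission on an unknown network within clusters. Throughout, variants are equally transmissible without vaccine, the vaccine acts by blocking contacts, and earlier infection never delays onward transmission.

First, suppose that variants are ordered by resistance and that all sources of infection have the same variant distribution. Given the variant-specific risks in each arm, the sharp identified set of the single-variant risk ratios is then an explicit polytope, the same with and without interference. Second, suppose instead that one variant is fully resistant and that an overlap condition holds. Then competition between variants changes nobody's outcome if and only if the observed risk ratio of that variant is one. This testable equality identifies the single-variant effect for every variant, among those who would acquire it without vaccine. Third, under both sets of assumptions and with independent sources, the excess relative risk of the resistant variant bounds the bias of every variant-specific risk ratio, and of forecasts for new variant mixes.

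## 1. Introduction

Vaccines rarely protect equally against all variants of a pathogen. Trials therefore report a separate efficacy for each variant, in what is called a sieve analysis (Gilbert et al., 1998; Gilbert, 2001). These numbers are used to answer two questions. How much would be gained by matching the vaccine to the circulating variants? How much would be lost if resistant variants spread?

Both questions concern an epidemic other than the observed one. In the trial, a vaccinee who escapes a sensitive variant may soon be infected by a resistant one. She counts as protected against the sensitive variant, although a later exposure to it might have infected her. With interference, she also changes the variants to which her contacts are exposed.

Perényi and Stensrud (2024) put sieve analysis on a formal causal footing, and stressed that exposure is unmeasured and that interference matters in the target population. Their time-fixed results assume that nobody is exposed to two variants and that trial participants do not interfere. Their time-to-event results aim to allow repeated exposure. We show in Section 5 that the resulting hazard formula needs a further restriction, and that without one it can reverse the direction of the effect.

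Other work addresses parts of the problem. Edlefsen (2012) modelled *replacement failures* for non-leaky vaccines and independent participants, and noted that they raise the incidence of non-targeted variants. An excess of non-vaccine types is also the classical sign of serotype replacement (Lipsitch, 1997). For a single variant, Stensrud and Smith (2023) identified effects conditional on unmeasured exposure, Janvin and Stensrud (2024) gave sharp bounds on challenge effects, and Ando et al. (2025) showed that serially dependent exposure biases hazard ratios. Ashby et al. (2025) used vaccine-irrelevant infections to correct for depletion of susceptibles. None of these gives the identified set for competing variants, or says what the absence of excess infections implies in a network epidemic.

In this article we answer both of these questions, for variants that are equally transmissible without vaccine and for epidemics in which earlier infection never delays onward transmission.

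- For ordered variants with a common mix across sources, Theorem 1 gives the sharp identified set of the single-variant effects. The variants carried by different sources may be arbitrarily dependent.
- Given a fully resistant variant and overlap, Theorem 2 replaces the assumption of unique exposure by one observable equality. It needs neither an order nor a common mix.
- Under both sets of assumptions and with independent sources, Theorem 3 bounds the error when the equality fails, and extends the results to new variant mixes.

In a cluster-randomized trial, the effects in all three theorems include herd protection within the cluster. Proofs are in the Appendix.

### 1.1. HIV prevention trials

The RV144 trial estimated an overall vaccine efficacy of 31% (Rerks-Ngarm et al., 2009). Efficacy against viruses matching the vaccine at envelope position 169 was estimated at 48% (Rolland et al., 2012). It is tempting to conclude that efficacy would have been 48% had all viruses matched. But low incidence does not justify this step, since infections may be concentrated in a small group with several infected partners.

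The Antibody Mediated Prevention trials illustrate a different situation. The antibody VRC01 protected against sensitive viruses, with no evident protection against the rest (Corey et al., 2021). Viruses that an antibody fails to neutralize in the laboratory are natural candidates for the resistant variant of Theorem 2.

## 2. Data structure and preliminary assumptions

Consider a trial in which iid clusters are assigned to a vaccination programme ($A=1$) or to control ($A=0$). One member of each cluster is sampled. Let $Y\in\{0,1,\dots,J\}$, with $J\ge 2$, be the variant that has infected this member by time $\tau$, where $0$ denotes no infection. An individually randomized trial without interference has clusters of size one.

A cluster has a finite set $V$ of members and a finite set $S$ of outside *sources*. Source $s$ is infected from time $0$ and carries variant $X_s$. There is a finite list of *contacts* $e=(u,v)$, with $u\in S\cup V$ and $v\in V$, in which a pair may appear many times. If $u$ is infected at time $t$, contact $e$ occurs at time $\varphi_e(t)\in(t,\infty]$, where $\infty$ means never. Each contact also has a set $B_e\subseteq\{1,\dots,J\}$ of variants that the programme fails to block.

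A member is infected by the earliest contact that transmits, with ties broken by position in the list. The member acquires the infector's variant and keeps it. Let $U$ collect $V$, $S$, the contacts, all $\varphi_e$ and $B_e$, and the identity of the sampled member. Both $U$ and $X=(X_s)_{s\in S}$ are unmeasured.

**Assumption 1** (Randomization). $A$ is independent of $(U,X)$, and $0<\mathbb P(A=1)<1$.

**Assumption 2** (Blocking of contacts). Under control, every contact transmits every variant. Under the programme, contact $e$ transmits exactly the variants in $B_e$.

As in Edlefsen (2012), a contact is thus an encounter that would transmit without vaccine. Assumption 2 says that variants are equally transmissible without vaccine and that vaccination creates no new contacts. The sets $B_e$ may have any joint distribution with the rest of $U$. This allows leaky and all-or-none protection, partial coverage, effects on infectiousness, and any association between contact rates and vaccine response.

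**Assumption 3** (No overtaking). Every $\varphi_e$ is nondecreasing.

Assumption 3 is no restriction without interference, because contacts from sources involve only $\varphi_e(0)$. With interference, it holds when contacts are timed from infection, $\varphi_e(t)=t+d_e$, as in standard network SEIR models. It also holds for contacts at fixed calendar times when infection is lifelong. It can fail when contacts at fixed calendar times are combined with a limited infectious period.

Write $p=\mathbb P(Y\ne0\mid A=0)$ and $\alpha_x=\mathbb P(Y=x\mid Y\neq0,A=0)$, and suppose that all these numbers are positive. For a nonempty set $B\subseteq\{1,\dots,J\}$, let

$$
\alpha(B)=\sum_{x\in B}\alpha_x,\qquad RR(B)=\frac{\mathbb P(Y\in B\mid A=1)}{\mathbb P(Y\in B\mid A=0)}.
$$

We abbreviate $\{1,\dots,x\}$ by "$\le x$", and similarly for other inequalities. The conventional variant-specific risk ratio is $RR_x=RR(\{x\})$. The overall risk ratio is $RR_{\rm all}=\sum_x\alpha_xRR_x$.

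## 3. Time-fixed estimands

For a labelling $\xi\in\{1,\dots,J\}^S$, let $Y^{a,\xi}$ be the outcome in arm $a$ had the sources carried $\xi$. Write $Y^a=Y^{a,X}$, so that $Y=Y^A$. Write $Y^{a,x}$ when every source carries $x$.

**Definition 1** (Single-variant effect).
$$
\rho_x=\frac{\mathbb P(Y^{1,x}\neq0)}{\mathbb P(Y^{0,x}\neq0)} .
$$

The same trial would have found efficacy $1-\rho_x$ had only variant $x$ circulated. The intervention changes the variants and leaves the contact structure as it is. By Assumption 2 the denominator equals $p$.

**Definition 2** (Conditional single-variant effect).
$$
\rho_x^c=\mathbb P(Y^{1,x}\ne0\mid Y^0=x).
$$

This is the same risk ratio among those who would acquire $x$ under control, whose control risk is one. Suppose that all sources of a cluster always carry the same variant, which is the unique exposure assumption of Perényi and Stensrud (2024). Then $\rho^c_x=RR_x$, and both equal their effect conditional on exposure.

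**Definition 3** (Effect under a new mix). Let $X^*$ be a random labelling with $\mathbb P(X_s^*=x\mid U)=\beta_x$ for all $s$ and $x$, where $\beta$ is a fixed distribution. Then
$$
\rho(X^*)=\frac{\mathbb P(Y^{1,X^*}\ne0)}{\mathbb P(Y^{0,X^*}\ne0)} .
$$

The dependence between the coordinates of $X^*$ is unrestricted. The usual forecast of $\rho(X^*)$ is the standardized ratio $\sum_x\beta_xRR_x$.

| Estimand | Assumptions beyond 1–3 | Result |
|---|---|---|
| $(\rho_1,\dots,\rho_J)$ | 4, 5 | Sharp identified set (Theorem 1) |
| $\rho^c_x$ | 6, 7 and $RR_J=1$ | Equal to $RR_x$ (Theorem 2) |
| $\rho_x$ and $\rho(X^*)$ | 5, 6, 7 and $RR_J=1$ | Equal to $RR_x$ and $\sum_x\beta_xRR_x$ (Theorem 2) |
| $\rho_x$ and $\rho(X^*)$ | 4, 5, 6, 8 | Error bounds linear in $RR_J-1$ (Theorem 3) |

*Table 1. Overview of the results. Assumptions 4–8 are stated in Section 4.*

## 4. Identification of the causal estimands

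### 4.1. Sharp bounds for ordered variants

**Assumption 4** (Ordered variants). If $x\in B_e$ and $x\le y\le J$, then $y\in B_e$.

Higher labels are more resistant, as when variants are ranked by neutralization sensitivity. A leaky vaccine satisfies Assumption 4 if, at each contact, the probability of passing is nondecreasing in $x$. To see this, generate $B_e$ from one uniform variable per contact.

**Assumption 5** (Common variant mix). $\mathbb P(X_s=x\mid U)=\alpha_x$ for every source $s$ and variant $x$.

This is a time-constant analogue of the exposure ratio assumption of Perényi and Stensrud (2024). If the sources share any fixed distribution given $U$, Assumptions 1 and 2 force it to be $\alpha$. The assumption restricts only the marginal distribution of each $X_s$. It can be imposed within strata of site and enrolment date.

**Theorem 1** (Sharp identified set). *Under Assumptions 1–5, the vector $(\rho_1,\dots,\rho_J)$ lies in the polytope $\mathcal P$ defined by $0\le\rho_1\le\dots\le\rho_J\le1$ and, for all $x$,*

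$$
\rho_x\ \ge\ RR(\le x),\tag{1}
$$

$$
\sum_{y\ge x}\alpha_y\rho_y\ \le\ \sum_{y\ge x}\alpha_yRR_y.\tag{2}
$$

*Conversely, every point of $\mathcal P$ is the vector of single-variant effects in some model that satisfies Assumptions 1–5 and reproduces the law of $(A,Y)$. This model can be taken to have clusters of size one.*

The inequalities hold on every network, and isolated individuals already attain every point. Thus, allowing for interference does not enlarge the identified set.

**Corollary 1.** *The set $\mathcal P$ is nonempty if and only if $RR_{\rm all}\le1$ and $RR(\le x)\le RR(>x)$ for all $x<J$. In that case it contains the constant vector with entries $RR_{\rm all}$. Under Assumptions 1–5,*

$$
RR(\le x)\ \le\ \rho_x\ \le\ \min\{1,RR(\ge x)\},\tag{3}
$$

*and both bounds are sharp if $RR_1\le\dots\le RR_J$.*

The corollary has three practical consequences under these assumptions.

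First, it lists all testable implications for the law of $(A,Y)$. The vaccine must not increase total risk, and the variants of cases must be stochastically more resistant in the vaccine arm. The ratios $RR_x$ themselves need not be monotone.

Second, $\rho_1\ge RR_1$ and $\rho_J\le RR_J$. The reported efficacy against the best-matched variant is an upper bound on the efficacy under a perfect match. The reported efficacy against the most resistant variant is a lower bound on the efficacy after that variant takes over.

Third, a constant vector is always compatible with the data. However strong the observed sieve effect, the law of $(A,Y)$ cannot show that a better match would prevent any infection. Such a conclusion needs further information, to which we now turn.

### 4.2. Point identification by a resistant variant

We drop Assumptions 4 and 5. Variants may now be unordered, with different people protected against different variants. The variant carried by a source may depend on calendar time, location and unmeasured traits.

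**Assumption 6** (Resistant variant). $J\in B_e$ for every contact $e$.

**Assumption 7** (Overlap). For some $\varepsilon>0$ and all distinct sources $s,s'$, we have $\mathbb P(X_{s'}=J\mid X_s,U)\ge\varepsilon$ almost surely.

Assumption 6 must be justified by subject-matter knowledge, such as an assay or the composition of the vaccine. It cannot be inferred from $RR_J=1$. Assumption 7 says that a second source, if there is one, might carry the resistant variant.

Set $Y^{1,0}=0$ and define

$$
\mathcal R=\{Y^1\ne Y^{1,Y^0}\},\qquad \delta=RR_J-1 .
$$

On $\mathcal R$, competition changes the outcome. That is, the outcome under the programme differs from what it would be if only the person's control-arm variant circulated. This can happen through direct replacement, or because another variant intercepts a chain of transmission several steps away. The event $\mathcal R$ involves three counterfactual worlds, whereas $\delta$ is observable.

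**Theorem 2** (A testable condition for identification). *Under Assumptions 1–3, 6 and 7, we have $\delta\ge0$ and*

$$
\alpha_J\delta\ \le\ \mathbb P(\mathcal R\mid Y^0\ne0)\ \le\ \frac{\alpha_J\delta}{\varepsilon},
\qquad
|\rho^c_x-RR_x|\le\frac{\alpha_J\delta}{\varepsilon\alpha_x}\quad\text{for all }x.\tag{4}
$$

*In particular, $\mathbb P(\mathcal R)=0$ if and only if $RR_J=1$, and then $\rho_x^c=RR_x$ for every $x$. If $RR_J=1$ and Assumption 5 also holds, then*

$$
\rho_x=RR_x\qquad\text{and}\qquad\rho(X^*)=\sum_x\beta_xRR_x
$$

*for every variant and every new mix.*

Thus a single risk ratio also rules out competition between two partially blocked variants, although it counts infections with neither. The reason is that whenever another source can alter a person's outcome, some other source would infect that person if it carried $J$. By overlap, this leaves a trace in $RR_J$.

The resistant variant is not an ordinary negative control outcome. Vaccination can raise its incidence, and that increase is what measures the competition.

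### 4.3. Error bounds and new variant mixes

The constant $\varepsilon$ is unknown in general. The next assumption gives bounds that depend on the observed law alone.

**Assumption 8** (Independent sources). The $X_s$ are mutually independent given $U$.

Exposures can still be strongly dependent, since one source may cause many exposures, directly or through other members.

**Theorem 3** (Error of the conventional analysis). *Suppose Assumptions 1–6 and 8 hold.*

*(i) For every $x$,*

$$
RR_x-\delta\ \le\ \rho_x\ \le\ RR_x+\delta\,\frac{\alpha(>x)}{\alpha(\le x)}.\tag{5}
$$

*For every $\alpha$, the lower bound for each $x\ge2$ and the upper bound for each $x<J$ are attained by models with $\delta>0$.*

*(ii) For every new mix, with $\kappa=\max_{x<J}\beta(\le x)/\alpha(\le x)$,*

$$
-\delta\ \le\ \rho(X^*)-\sum_x\beta_xRR_x\ \le\ \kappa\delta .\tag{6}
$$

If the new mix is stochastically more resistant than the mix in the trial, then $\kappa\le1$, and the standardized forecast errs by at most $\delta$. This bound does not depend on the number of variants, the number of exposures, the cluster size or the network. For $x=1$, inequality (1) improves the lower bound in (5) to $RR_1$.

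**Remark 1** (Carriage). Theorems 1–3 also hold for infections with recovery and reinfection, in the following model. Contacts and recoveries of members occur at distinct calendar times fixed by $U$. A contact can infect only a member who is currently uninfected, and $Y$ is the variant carried at time $\tau$. Assumption 3 is then not needed; see Appendix A.

## 5. Time-to-event identification

The results above apply to cumulative incidences at each $\tau$. One might hope that hazards handle repeated exposure more directly. Perényi and Stensrud (2024) define the challenge subtype effect $CSE_k$ as the ratio of the two variant-specific risk ratios under a first exposure at time $k$. Proposition 4 of their August 2024 version equates it to a ratio of cause-specific hazard ratios.

**Proposition 1** (Reversal of the hazard contrast). *There is a two-period model without individual differences in susceptibility, which follows the causal graph of Perényi and Stensrud (2024) and satisfies their Assumptions 7–11, in which $CSE_2=5/9$ while the ratio of hazard ratios in period 2 is $25/9$.*

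In the example, each exposed person has one steady partner. Their argument uses independence of treatment and current exposure among the uninfected, given the common causes of outcomes. This fails when exposures have a common cause, which their graph allows. The mechanism is the selection effect described for one variant by Janvin and Stensrud (2024) and Ando et al. (2025).

A cumulative contrast keeps the correct direction, even if the variant mix changes over time. Divide follow-up into periods and let $K$ be the period of infection. Assuming positive denominators, put

$$
RR_{k,x}=\frac{\mathbb P(K=k,Y=x\mid A=1)}{\mathbb P(K=k,Y=x\mid A=0)},\qquad \omega_k=\mathbb P(K=k\mid Y\ne0,A=0).
$$

**Proposition 2** (Time-varying mix). *Let $J=2$, let clusters have size one, and suppose Assumptions 1–4 hold. Suppose that, given $U$, the source of any contact in period $k$ carries $x$ with a fixed probability $\alpha_{k,x}$. Then*

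$$
\sum_k\omega_kRR_{k,1}\ \le\ \rho_1\ \le\ \rho_2\ \le\ \sum_k\omega_kRR_{k,2}.
$$

## 6. Testing and estimation

The polytope $\mathcal P$ and the bounds (5) and (6) depend only on two multinomial distributions and the chosen $\beta$. They can be estimated from sample proportions. The union of these sets over a confidence region for the multinomial parameters covers all the effects simultaneously, with at least the nominal probability. If every member of a cluster is observed, the indicator of $Y=x$ can be replaced by the cluster proportion, with clusters as the sampling units.

Failure to reject $\delta=0$ does not establish identification. Investigators should carry the uncertainty in $\delta$ through (4)–(6). A precise analysis therefore requires many infections with the resistant variant, which is a reason to record them even when they are excluded from the primary endpoint.

## 7. Illustrations

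For RV144, let variant 1 be matched at position 169 and variant 2 mismatched. We treat the published estimates as risk ratios, and ignore sampling error and differences between the analysis sets. Under Assumptions 1–5, efficacy would have been between 31% and 48% had only matched viruses circulated, and both values are attainable. Had only mismatched viruses circulated, it would have been at most 31%.

To see what a resistant variant adds, take the hypothetical values $\alpha=(0.3,0.2,0.5)$ and $(RR_1,RR_2,RR_3)=(0.25,0.70,1.02)$. The sharp bounds (3) are $\rho_1\in[0.25,0.73]$ and $\rho_2\in[0.43,0.93]$. If Assumptions 6 and 8 also hold, (1) and (5) narrow these to $[0.25,0.30]$ and $[0.68,0.72]$. The standardized risk ratio for any stochastically more resistant mix is then correct to within $0.02$.

## 8. Discussion

For ordered variants with a common mix, we have determined exactly what variant-specific risks say about single-variant epidemics. With a resistant variant and overlap, the condition that justifies the conventional analysis becomes an observable equality. Neither result requires exposure data or knowledge of the network.

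The main restriction is that variants are equally transmissible without vaccine. This is plausible for many sequence features defined relative to a vaccine insert, and implausible for variants with a known transmission advantage. Perényi and Stensrud (2024) do not need it, so our assumptions and theirs are not nested. We also exclude mutation and superinfection within clusters, and we hold the vaccination programme fixed. Finally, sharpness in Theorem 1 is relative to the law of $(A,Y)$. Infection times or joint outcomes within clusters may carry further information.

## Appendix

### A. Comparison of epidemics

Fix $U$. Let $\sigma(\xi)$ be the source from which the sampled member's infection descends, under the programme and the labelling $\xi$. Put $\sigma(\xi)=0$ if the member is uninfected at $\tau$. Let $\mathbf x$ be the labelling with all entries $x$, and let $I_x=1\{\sigma(\mathbf x)\neq0\}$, so that $\mathbb E I_x=p\rho_x$. Write $x\succeq y$ if every $B_e$ that contains $y$ also contains $x$.

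The first lemma adapts the monotone couplings used for two-type competition (Neuhauser, 1992; Häggström and Pemantle, 2000). It allows many variants and keeps track of sources.

**Lemma 1.** *Let $\xi,\xi'$ be labellings, and let $S_+,S_=,S_-$ be a partition of $S$, with empty parts allowed, such that*

1. *$\xi_s=\xi'_s$ for $s\in S_=$;*
2. *$\xi'_{s'}\succeq\xi_s$ for $s'\in S_+$ and $s\in S_+\cup S_=$;*
3. *$\xi_s\succeq\xi'_{s'}$ for $s\in S_-$ and $s'\in S_-\cup S_=$.*

*Then*

$$
\sigma(\xi)\in S_+\cup S_=\ \Longrightarrow\ \sigma(\xi')\in S_+\cup\{\sigma(\xi)\},\tag{7}
$$

$$
\sigma(\xi')\in S_-\cup S_=\ \Longrightarrow\ \sigma(\xi)\in S_-\cup\{\sigma(\xi')\}.\tag{8}
$$

*Proof.* Run both epidemics without a time limit. Let $T_v$ and $\sigma_v$ be the infection time and source of $v$ under $\xi$, with $\sigma_v=0$ if $v$ is never infected. Use primes for $\xi'$. We claim that for all $v\in S\cup V$:

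- (I) if $\sigma_v\in S_+\cup S_=$, then $T'_v\le T_v$ and $\sigma'_v\in S_+\cup\{\sigma_v\}$;
- (I′) if $\sigma'_v\in S_-\cup S_=$, then $T_v\le T'_v$ and $\sigma_v\in S_-\cup\{\sigma'_v\}$.

Both hold at sources, and at the sampled member they give (7) and (8). Assign time $T_v$ to a failure of (I) and time $T'_v$ to a failure of (I′). If there is a failure, take an earliest one. By symmetry, suppose it is a failure of (I) at $v$.

Let $e=(u,v)$ infect $v$ under $\xi$. Then $\sigma_u=\sigma_v$ and $T_u<T_v$, so (I) holds at $u$. By conditions 1 and 2, contact $e$ transmits the variant that $u$ carries under $\xi'$. By Assumption 3 it occurs no later than $T_v$. Hence $v$ is infected under $\xi'$ by some contact $e'=(u',v)$ with $(T'_v,e')\le(T_v,e)$ in lexicographic order.

Since (I) fails at $v$, we must have $\sigma'_v\in S_-\cup S_=$. As $T'_{u'}<T'_v\le T_v$, statement (I′) holds at $u'$. By conditions 1 and 3 and Assumption 3, contact $e'$ transmits under $\xi$ no later than $T'_v$. Thus $(T_v,e)\le(T'_v,e')$, so $e=e'$. But then $\sigma'_v=\sigma'_u\in S_+\cup\{\sigma_v\}$, and (I) holds at $v$. This is a contradiction. ∎

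Under control, the source $s_0$ of the sampled member's infection depends only on $U$, with $s_0=0$ if there is no infection. Thus $p=\mathbb P(s_0\neq0)$, and $Y^0=X_{s_0}$ when $s_0\ne0$. The control epidemic equals the programme epidemic for an auxiliary variant that belongs to every $B_e$. Lemma 1 with $S_+=S$ therefore shows that $s_0=0$ implies $\sigma(\xi)=0$ for all $\xi$.

**Lemma 2.** *Under Assumption 4, let $t=\sigma(\mathbf x)$. For any labelling $\xi$:*

*(a) if $t\ne0$ and $\xi_t\ge x$, then $\sigma(\xi)\in\{s:\xi_s>x\}\cup\{t\}$;*

*(b) if $1\le Y^{1,\xi}\le x$, then $t\ne0$ and $\xi_t\le x$.*

*Proof.* Apply Lemma 1 to the pair $(\mathbf x,\xi)$. Let $S_+$, $S_=$ and $S_-$ be the sources with $\xi_s>x$, $\xi_s=x$ and $\xi_s<x$. Then (7) gives (a) and (8) gives (b). ∎

Now suppose that Assumption 6 holds and $s_0\ne0$. Let $\eta^y$ give label $y$ to $s_0$ and label $J$ to every other source. Define

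$$
C=\{y:\sigma(\eta^y)\notin\{0,s_0\}\},\qquad c(y)=\sigma(\eta^y)\ \text{ for }y\in C.
$$

Both depend only on $U$. Since $\sigma(\eta^J)=s_0$, we have $J\notin C$.

**Lemma 3.** *Under Assumption 6, let $s_0\ne0$ and $\xi_{s_0}=y$.*

*(a) If $y\notin C$, then $\sigma(\xi)=\sigma(\mathbf y)\in\{0,s_0\}$, and so $Y^{1,\xi}=Y^{1,y}$.*

*(b) If $y\in C$ and $\xi_{c(y)}=J$, then $Y^{1,\xi}=J$.*

*(c) If Assumption 4 also holds, $y\in C$ and $1\le y'<y$, then $y'\in C$.*

*Proof.* Assumption 6 gives $J\succeq x$ for all $x$.

(a) Apply Lemma 1 to $(\xi,\eta^y)$ with $S_==\{s_0\}$ and $S_+=S\setminus\{s_0\}$. As $y\notin C$, we have $\sigma(\eta^y)\notin S_+$. By (7), $\sigma(\xi)\ne0$ implies $\sigma(\eta^y)=\sigma(\xi)$. By (8), $\sigma(\eta^y)=s_0$ implies $\sigma(\xi)=s_0$. Hence $\sigma(\xi)=\sigma(\eta^y)$ in all cases. The same holds with $\mathbf y$ in place of $\xi$.

(b) Apply (8) to $(\xi,\eta^y)$ with $S_==\{s_0,c(y)\}$ and all other sources in $S_+$. This gives $\sigma(\xi)=c(y)$.

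(c) Apply (7) to $(\eta^y,\eta^{y'})$ with $S_-=\{s_0\}$ and $S_+=S\setminus\{s_0\}$. ∎

*Proof of Remark 1.* The proofs of the theorems use the dynamics only through Lemma 1, and their examples need no recoveries. It therefore suffices to show that (7) and (8), applied to the current source of each member, are preserved by each event.

A recovery makes both implications vacuous for that member. Consider (7) at a contact $(u,v)$. If $v$ already has a source in $S_+\cup S_=$ under $\xi$, then $v$ is infected in both epidemics and nothing changes. Suppose instead that $v$ newly acquires such a source from $u$. Before the contact, (8) shows that under $\xi'$ the member $v$ either has a source in $S_+$ or is uninfected. In the first case (7) holds. In the second, (7) at $u$ shows that $u$ infects $v$ under $\xi'$ as well, with a permitted source. The argument for (8) is symmetric. ∎

### B. Proof of Theorem 1

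*Validity.* Lemma 2(b), applied at level $x+1$ to the labelling $\mathbf x$, gives $I_x\le I_{x+1}$. Also $I_J\le1\{s_0\neq0\}$. Hence $0\le\rho_1\le\dots\le\rho_J\le1$.

The source $\sigma(\mathbf x)$ is a function of $U$. By Lemma 2(b) and Assumption 5,

$$
\mathbb P(1\le Y^1\le x\mid U)\le I_x\,\alpha(\le x).
$$

Taking expectations gives (1).

Let $D=\min\{y:I_y=1\}$, with $\min\emptyset=\infty$. If $D<\infty$, apply Lemma 2(a) at level $m=\max(x,D)$. This gives

$$
\mathbb P(Y^1\ge x\mid U)\ \ge\ \alpha(\ge m)=\sum_{y\ge x}\alpha_yI_y .\tag{9}
$$

If $D=\infty$, the last sum is zero. Taking expectations gives (2).

*Sharpness, step 1: a coupling.* Fix $\rho\in\mathcal P$. Put $g_y=\alpha_yRR_y$ for $y\ge1$ and $g_0=1-RR_{\rm all}$. By (1) at $x=J$, $g$ is a probability distribution. Take independent variables $Z\sim\alpha$ and $D\in\{1,\dots,J,\infty\}$ with $\mathbb P(D\le x)=\rho_x$. Define the random set

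$$
\Gamma=\begin{cases}\{Z,\dots,J\},&Z\ge D,\\ \{0\}\cup\{y:D\le y\le J\},&Z<D.\end{cases}
$$

We use the following form of Hall's theorem (Artstein, 1983). A nonempty random subset $\Gamma$ of a finite set can be coupled with $W\sim g$ so that $W\in\Gamma$ almost surely, if and only if $g(B)\le\mathbb P(\Gamma\cap B\ne\emptyset)$ for every subset $B$.

Let $B$ be nonempty and $x=\max B$. If $0\notin B$, then (1) gives

$$
\mathbb P(\Gamma\cap B\ne\emptyset)=\mathbb P(D\le x,Z\le x)=\rho_x\,\alpha(\le x)\ge\sum_{y=1}^xg_y\ge g(B).
$$

If $0\in B$, then (2) gives

$$
\mathbb P(\Gamma\cap B=\emptyset)=\mathbb P(Z\ge D,Z>x)=\sum_{y>x}\alpha_y\rho_y\le\sum_{y>x}g_y\le1-g(B).
$$

So the coupling exists. Extend it to $(D,Z,W)$ by drawing $W$ from its conditional law given $\Gamma$. For finite $d$ with $\mathbb P(D=d)>0$, let $\mu_d$ be the law of $W$ given $D=d$. It is supported on $\{0,d,\dots,J\}$. Since $Z\ge y\ge d$ forces $W\ge y$,

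$$
\mu_d(\ge y)\ge\alpha(\ge y)\qquad\text{for }y\ge d.\tag{10}
$$

*Sharpness, step 2: contacts that produce $\mu_d$.* Let $Q$ be uniform on $(0,1]$. Give a single individual successive blocks of contacts before time $\tau$, indexed by $y=J,J-1,\dots,d$. Each contact has its own source. Contacts in block $y$ have $B_e=\{y,\dots,J\}$.

By (10), the interval $(\alpha(>y),\mu_d(\ge y)]$ has length at least $\alpha_y$. Cover it by finitely many subintervals of length $\alpha_y$, possibly overlapping, and create one contact for each. The source of that contact carries:

- a variant above $y$ when $Q\le\alpha(>y)$;
- variant $y$ when $Q$ lies in its subinterval;
- a variant below $y$ otherwise.

These three regions have lengths $\alpha(>y)$, $\alpha_y$ and $\alpha(<y)$. They can therefore be subdivided so that the source has distribution $\alpha$.

Block $y$ contains a transmitting contact exactly when $Q\le\mu_d(\ge y)$. The individual is thus first infected in block $y$ exactly when $\mu_d(>y)<Q\le\mu_d(\ge y)$. On this event $Q>\alpha(>y)$ by (10), so the infecting variant is $y$. Hence $Y^1\sim\mu_d$. Moreover $I_x=1$ exactly when $x\ge d$.

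*Sharpness, step 3: the population.* With probability $1-p$, give the individual no contacts. Otherwise draw $D$. If $D=d<\infty$, use step 2 with $Q$ independent of $U$. If $D=\infty$, use one contact with $B_e=\emptyset$, from a source with distribution $\alpha$. Draw $A$ independently.

Assumptions 1–5 hold. Under control the first contact infects, so $\mathbb P(Y^0=x)=p\alpha_x$. Under the programme, $\mathbb P(Y^1=x)=pg_x=p\alpha_xRR_x$. Finally, $\mathbb EI_x=p\rho_x$. ∎

### C. Proof of Corollary 1

If $\rho\in\mathcal P$, then (1), (2) and monotonicity give (3). Hence $RR(\le x)\le\rho_x\le\rho_{x+1}\le RR(>x)$ for $x<J$, and $RR_{\rm all}\le\rho_J\le1$. Conversely, these conditions imply $RR(\le x)\le RR_{\rm all}\le RR(\ge x)$ for all $x$. The constant vector then lies in $\mathcal P$.

Suppose that $\mathcal P$ is nonempty and $RR_y$ is nondecreasing. In the vector $(RR_y)$, replace the entries with $y\le x$ by their weighted mean $RR(\le x)$. Alternatively, replace those with $y\ge x$ by $RR(\ge x)$. Either vector is nondecreasing, has weighted tail sums no larger than before, and has $y$th entry at least $RR(\le y)$. Truncation at one preserves these properties, because $RR(\le y)\le RR_{\rm all}\le1$. The two truncated vectors lie in $\mathcal P$ and attain the two bounds. ∎

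### D. Proof of Theorem 2

If $s_0=0$, all outcomes are zero. If $Y^0=J$, then Lemma 3(a) and $J\notin C$ give $Y^1=J$. Therefore

$$
\mathbb P(Y^1=J,\,Y^0\ne J)=\mathbb P(Y^1=J)-\mathbb P(Y^0=J)=p\alpha_J\delta.\tag{11}
$$

So $\delta\ge0$. The event in (11) is contained in $\mathcal R$, because $Y^{1,Y^0}\in\{0,Y^0\}$. This gives the first inequality in (4).

By Lemma 3(a), $\mathcal R\subseteq\{s_0\ne0,\,X_{s_0}\in C\}$. On the latter event, $c(X_{s_0})$ differs from $s_0$ and is determined by $(U,X_{s_0})$. By Assumption 7, it carries $J$ with conditional probability at least $\varepsilon$. If it does, Lemma 3(b) gives $Y^1=J$, while $Y^0\ne J$. Hence

$$
p\alpha_J\delta\ \ge\ \varepsilon\,\mathbb P(s_0\neq0,\,X_{s_0}\in C)\ \ge\ \varepsilon\,\mathbb P(\mathcal R).\tag{12}
$$

This is the second inequality in (4). For the third, note that $\mathbb P(Y^1=x)=p\alpha_xRR_x$ and $\mathbb P(Y^{1,Y^0}=x)=p\alpha_x\rho_x^c$ differ by at most $\mathbb P(\mathcal R)$.

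Finally, suppose that $\delta=0$ and Assumption 5 holds. By (12), $\mathbb E[\alpha(C);\,s_0\ne0]=0$. As every $\alpha_y$ is positive, $C$ is empty almost surely on $\{s_0\ne0\}$. There, Lemma 3(a) gives $Y^{1,\xi}=Y^{1,\xi_{s_0}}$ for every labelling $\xi$. Thus $\mathbb P(Y^{1,X^*}=x)=p\beta_x\rho_x$ for every new mix. Taking $X^*=X$ gives $\rho_x=RR_x$, and summing over $x$ gives the formula for $\rho(X^*)$. ∎

### E. Proof of Theorem 3

We condition on $U$ with $s_0\ne0$, since other values of $U$ contribute no infections. Put

$$
w_s(x)=\mathbb P\{\sigma(X)=s\mid X_s=x\},\qquad r_x=\sum_sw_s(x)=\frac{\mathbb P(Y^1=x)}{\alpha_x},\qquad \Delta=r_J-1.
$$

By Lemma 3(a), $w_{s_0}(J)=1$, so $\Delta\ge0$. The means of $r_x$, $I_x$ and $\Delta$ over $U$, given $s_0\neq0$, are $RR_x$, $\rho_x$ and $\delta$. It therefore suffices to prove each inequality for these conditional quantities.

*Lower bound in (5).* If $\sigma(\xi)=s$, this remains true after $\xi_s$ is raised to $J$. This follows from (7) with $S_+=\{s\}$ and all other sources in $S_=$. By independence, $w_s(x)\le w_s(J)$, so $r_x\le1+\Delta$. If $I_x=0$, then $r_x=0$ by Lemma 2(b). In both cases $r_x-\Delta\le I_x$.

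*Upper bound in (5).* This is immediate if $x=J$ or $I_x=0$. Otherwise let $t=\sigma(\mathbf x)$ and $H=\{s:X_s>x\}$. Let $X^\uparrow$ be $X$ with all labels in $H$ raised to $J$, and let $G=\{\sigma(X^\uparrow)\in H\}$. We make three observations.

First, $X^\uparrow$ determines $H$ and $G$. Given $X^\uparrow$, on $G$, the source $s^\dagger=\sigma(X^\uparrow)$ has $X_{s^\dagger}=J$ with probability $\alpha_J/\alpha(>x)$. When it does, apply (8) to $(X,X^\uparrow)$ with $S_+=H\setminus\{s^\dagger\}$ and all other sources in $S_=$. This gives $\sigma(X)=s^\dagger$, and so $Y^1=J$. Hence

$$
r_J\ge\mathbb P(G)/\alpha(>x).
$$

Second, if $X_t>x$, then $G$ occurs, by Lemma 2(a) applied to $X^\uparrow$.

Third, suppose that $X_t=x$ and $\sigma(X)\ne t$. Lemma 2(a) gives $\sigma(X)\in H$. Then (7), with $S_+=H$ and all other sources in $S_=$, gives $\sigma(X^\uparrow)\in H$. Now let $\zeta$ be $X^\uparrow$ with the label of $t$ replaced by any $y\le x$. Apply (7) to $(X^\uparrow,\zeta)$ with $S_+=H$, $S_-=\{t\}$ and the remaining sources in $S_=$. Condition 3 of Lemma 1 holds because every label outside $H$ is at most $x$. Thus $\sigma(\zeta)\in H$. By independence,

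$$
\mathbb P(G\mid X_t=y)\ge1-w_t(x)\ge1-r_x\qquad\text{for all }y\le x .
$$

Together, the three observations give

$$
1+\Delta=r_J\ \ge\ \frac{\alpha(>x)+\alpha(\le x)(1-r_x)}{\alpha(>x)} .
$$

This rearranges to $I_x=1\le r_x+\Delta\,\alpha(>x)/\alpha(\le x)$.

*Attainment.* Give every individual two successive contacts from two independent sources. If both have $B_e=\{x,\dots,J\}$ with $x\ge2$, then $\rho_x=1$ and $RR_x=RR_J=1+\alpha(<x)$. This attains the lower bound. If $x<J$, let the first contact have $B_e=\{x+1,\dots,J\}$ and let the second transmit every variant. Then $\rho_x=1$ and $RR_x=\delta=\alpha(\le x)$. This attains the upper bound.

*Part (ii).* The derivation of (9) uses only the marginal distributions of the labels, so it applies to $X^*$. With the lower bound just proved,

$$
\mathbb P(Y^{1,X^*}\ne0)\ge\sum_x\beta_xI_x\ge\sum_x\beta_xr_x-\Delta .
$$

For $x\notin C$, Lemma 3(a) gives $I_x=w_{s_0}(x)\le r_x$. Using Lemma 3(a) again,

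$$
\mathbb P(Y^{1,X^*}\ne0)\le\sum_{x\notin C}\beta_xI_x+\beta(C)\le\sum_x\beta_xr_x+\beta(C).
$$

By Lemma 3(c), $C$ is empty or equals $\{1,\dots,z\}$ for some $z<J$. So $\beta(C)\le\kappa\,\alpha(C)$. By Lemma 3(b) and independence,

$$
\alpha_J\,\alpha(C)\le\mathbb P(Y^1=J,\,X_{s_0}\ne J)=\alpha_J\Delta .
$$

Hence $\beta(C)\le\kappa\Delta$, and averaging over $U$ gives (6). ∎

### F. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $W$ be uniform on $\{0,1,2\}$ and independent of the randomized treatment. A person with $W=0$ is never exposed. A person with $W=x\ge1$ is exposed to $x$ in period 1, and again in period 2 if still uninfected. Exposures infect independently, with probability $q_{a,x}$ in arm $a$. Take $q_{1,1}=1/2$ and all other $q_{a,x}=9/10$.

This model follows their graph, with $W$ as the common cause of the exposures and their other two latent variables constant. Randomization and the independence of the infection draws give their Assumption 7. Their Assumptions 8 and 9 hold, because a new infection depends only on treatment and current exposure, and has the variant of that exposure. Their Assumptions 10 and 11 require ratios to be constant across the values of the two constant latent variables, so they hold trivially.

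A challenge in either period gives $CSE_k=(1/2)/(9/10)=5/9$. The probability of a new infection with $x$ in period 2 is $q_{a,x}(1-q_{a,x})/3$. The probabilities of being at risk cancel in the ratio of hazard ratios, which therefore equals $(1/4)/(9/100)=25/9$. ∎

*Proof of Proposition 2.* Under control the first contact infects, so $\mathbb P(K=k,Y=x\mid A=0)=p\,\omega_k\alpha_{k,x}$. Writing $K^1$ for the period of infection under vaccine,

$$
p\sum_k\omega_kRR_{k,x}=\mathbb E\left[\sum_k\frac{\mathbb P(K^1=k,\,Y^1=x\mid U)}{\alpha_{k,x}}\right].
$$

A contact that transmits variant 1 transmits both variants. Variant 1 can therefore infect only at the first such contact, and the inner sum for $x=1$ is at most $I_1$. Variant 2 infects whenever it is present at the first contact with $B_e\ne\emptyset$, so the inner sum for $x=2$ is at least $I_2$. Since $I_1\le I_2$, taking expectations completes the proof. ∎
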